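# Counting Clique Sequences and Vertex Orderings of Chordal Graphs via Super Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Super cliques were introduced by Liu et al. (2025) to accelerate the counting of Markov equivalent directed acyclic graphs. Their theory rests on the clique sequences with the running intersection property (RIP) and on the vertex orderings these sequences generate. We ask how many such sequences and orderings there are. For a connected chordal graph with $n$ vertices and $m$ maximal cliques, we count the RIP sequences, the D-numberings and the maximum cardinality search orderings exactly. Each count takes $\mathcal O(m^2+n)$ arithmetic operations after polynomial-time preprocessing, and comes with a uniform sampler. For perfect elimination orderings, where exact counting is known to be #P-hard, we give a fully polynomial randomized approximation scheme. All four results follow from one weighted recursion on super cliques.

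## 1. Introduction

Observational data generally identify a causal directed acyclic graph (DAG) only up to its Markov equivalence class. The members of a class are obtained by orienting certain undirected connected chordal graphs (UCCGs). The Clique-Picking algorithm of Wienöbst et al. (2023) counts these orientations in polynomial time. Liu et al. (2025) accelerated it by grouping cliques into *super cliques*, which can be reused when the root of a clique tree moves.

To justify super cliques, Liu et al. pass through four families of orderings. Each clique sequence with the running intersection property (RIP) generates vertex orderings called D-numberings (Leimer, 1993). These include all maximum cardinality search (MCS) orderings, and are themselves perfect elimination orderings. Liu et al. use super cliques to detect *whether* cliques can be reordered. We ask whether super cliques also determine *in how many ways* this can be done.

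Earlier work on these families has mostly concerned their structure and enumeration. Hara & Takemura (2006) constructed a connected Markov chain on RIP sequences, also called perfect sequences. Matsui et al. (2010) listed them in constant average time per sequence, but there can be $m!$ of them. Clique trees are counted by a product formula (Ho & Lee, 1989), but a tree has many sequences and a sequence can have many trees. MCS orderings have been characterized through Prim's algorithm (Blair & Peyton, 1993; Cao et al., 2019). Perfect elimination orderings can be listed efficiently (Chandran et al., 2003), and Arenas et al. (2026) recently proved that counting them is #P-hard.

To our knowledge, no polynomial-time counting algorithm was known for the first three families, and no approximation scheme was known for the fourth on general chordal graphs. We make three contributions.

1. We evaluate a weighted recursion on super cliques in $\mathcal O(m^2)$ arithmetic operations, by sharing products among all roots and subproblems.
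2. With suitable weights, we exactly count and uniformly sample the RIP sequences, D-numberings and MCS orderings of any UCCG.
3. With estimated weights, we obtain a fully polynomial randomized approximation scheme (FPRAS) and an almost uniform sampler for the perfect elimination orderings of any UCCG.

Section 2 defines the four families, and Section 3 describes super cliques without reference to a root. Section 4 gives the algorithm and the main theorems. Sections 5–7 derive the weights. Proofs are in Appendix A, and Appendix B works through an example.

## 2. Preliminaries

### 2.1. Clique Trees and RIP Sequences

Throughout, $G=(V,E)$ is a UCCG with $n$ vertices. Its set of maximal cliques is $\mathcal K$, with $m=|\mathcal K|\le n$, and its largest clique has size $\omega$. For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. Let $\mathrm{Comp}(X)$ be the set of connected components of $G-X$, viewed as vertex sets. A component $C\in\mathrm{Comp}(X)$ is *full* if $N(C)=X$.

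In a sequence $K_1,K_2,\dots$ of cliques, $K_p$ has *separator* $S_p=K_p\cap(K_1\cup\dots\cup K_{p-1})$ and *residual* $R_p=K_p\setminus S_p$. The sequence has the *RIP* if each $S_p$ with $p\ge2$ lies in an earlier clique. An *RIP sequence of $G$* is such an ordering of $\mathcal K$.

A *clique tree* is a tree on $\mathcal K$ in which the cliques containing any given vertex form a subtree. The cliques meeting any connected vertex set then also form a subtree. We use three standard facts (Blair & Peyton, 1993):

- A clique tree can be found in linear time.
- For each tree edge $KK'$, its *separator* $K\cap K'$ separates $K\setminus K'$ from $K'\setminus K$.
- Attaching each clique of an RIP sequence, after the first, to an earlier clique containing its separator gives a clique tree.

### 2.2. Vertex Orderings

We write vertex orderings in visiting order, which is the reverse of elimination order.

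- An *MCS ordering* always visits next an unvisited vertex with the most visited neighbors (Tarjan & Yannakakis, 1984).
- A *D-numbering* lists the residuals $R_1,\dots,R_m$ of an RIP sequence in turn, each in an arbitrary order.
- A *perfect ordering* is one in which the earlier neighbors of each vertex form a clique. Its reverse is a perfect elimination ordering.

Each of these families is contained in the next (Blair & Peyton, 1993; Leimer, 1993).

## 3. Super Cliques without a Root

**Definition 3.1.** (Branch, super clique) A *branch* is either $V$ or a member of $\mathrm{Comp}(K)$ for some $K\in\mathcal K$. For a branch $C$, put

$$S_C=N(C),\qquad \mathcal K(C)=\{K\in\mathcal K:K\cap C\neq\emptyset\},\qquad h(C)=|\mathcal K(C)|.$$

The *super clique* of $C$ is $\mathrm{SK}(C)=\{K\in\mathcal K(C):S_C\subseteq K\}$. For $K\in\mathrm{SK}(C)$, the set $\mathrm{Ch}(C,K)$ of *children* consists of the components of $G[C\setminus K]$.

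To relate this to Liu et al. (2025), attach each clique of an RIP sequence to the earliest clique containing its separator. The residuals at and below a clique header then form a branch $C$, and the header together with its tails is $\mathrm{SK}(C)$. Our proofs do not use this correspondence. Branches other than $V$ are the full blocks of Bouchitté & Todinca (2001), and the sets $\mathrm{SK}(C)$ also occur in the formula of Ho & Lee (1989).

**Lemma 3.2.** *Root any clique tree at $K$, and let $D\in\mathrm{Comp}(K)$. Then $\mathcal K(D)$ is a subtree avoiding $K$. Every clique on the path from $K$ to the top node of this subtree contains $S_D$. The edge above the top node has separator exactly $S_D$.*

**Lemma 3.3.** *There are at most $2m-1$ branches. For each branch $C$:*

1. *$\mathrm{SK}(C)\ne\emptyset$, and $\mathcal K(C)$ is the set of maximal cliques of the UCCG $G[C\cup S_C]$.*
2. *For $K\in\mathrm{SK}(C)$, the set $\mathrm{Comp}(K)$ is the disjoint union of $\mathrm{Ch}(C,K)$ and $\mathrm{Comp}(S_C)\setminus\{C\}$. In particular, children are branches.*
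3. *For $K\in\mathrm{SK}(C)$, the sets $\mathcal K(D)$ with $D\in\mathrm{Ch}(C,K)$ partition $\mathcal K(C)\setminus\{K\}$.*

The bound $2m-1$ parallels the bound on the number of subproblems in Wienöbst et al. (2023).

## 4. The Weight Transfer Algorithm

Given positive weights $c(C,K)$, define

$$z(C)=\sum_{K\in\mathrm{SK}(C)}c(C,K)\prod_{D\in\mathrm{Ch}(C,K)}z(D).\tag{1}$$

This recursion has the shape of Clique-Picking. Evaluating it term by term takes $\mathcal O(m^3)$ operations. By Lemma 3.3(2), however, each product is a quotient of a quantity attached to $K$ and a quantity attached to $S_C$. Algorithm 1 maintains these quantities.

> **Algorithm 1** Weight Transfer
>
> **Input:** A UCCG $G$ and positive weights $c(C,K)$.
> **Output:** $z(C)$ for every branch $C$.
>
> 1. Let $\mathcal X=\mathcal K\cup\{S_C: C\text{ a branch}\}$, and set $W[X]\leftarrow1$ for all $X\in\mathcal X$.
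> 2. For each branch $C$, in nondecreasing order of $|C|$:
>    - Set $z(C)\leftarrow W[S_C]^{-1}\sum_{K\in\mathrm{SK}(C)}c(C,K)\,W[K]$.
>    - For each $X\in\mathcal X$ with $C\in\mathrm{Comp}(X)$, set $W[X]\leftarrow W[X]\,z(C)$.

**Theorem 4.1.** *After preprocessing in time $\mathcal O(n+|E|+m^2\omega)$, Algorithm 1 evaluates (1) in $\mathcal O(m^2)$ arithmetic operations.*

Table 1 lists the weights for the four families. The quantities $t_k$ and $g_k$ are defined in Section 6, and $u$ and $\mu$ in Section 7.

*Table 1.* Weights for recursion (1), with $s=\lvert S_C\rvert$ and $r=\lvert K\setminus S_C\rvert$.

| Family | $c(C,K)$ | Size of the family |
|---|---|---|
| RIP sequences | $1/h(C)$ | $m!\,z(V)$ |
| D-numberings | $r!/h(C)$ | $m!\,z(V)$ |
| MCS orderings | $\dfrac{r!}{g_s(C)}\prod_{k>s}t_k(V,K)!$ | $z(V)$ |
| Perfect orderings | $u(C,K)\,\mu(C,K)$ | $n!\,z(V)$ |

**Theorem 4.2.** *The first three rows of Table 1 hold for every UCCG. After the preprocessing of Theorem 4.1, each of these counts takes $\mathcal O(m^2+n)$ arithmetic operations on rationals of polynomial length. Each of the three families can be sampled exactly uniformly in expected polynomial time.*

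**Theorem 4.3.** *The last row of Table 1 holds for every UCCG. For $\varepsilon,\gamma\in(0,1)$, the number of perfect orderings can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\gamma$, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\gamma))$. A perfect ordering can be sampled within total variation distance $\varepsilon$ of uniform in time $\mathrm{poly}(n,1/\varepsilon)$.*

A running time subquadratic in $m$ is unlikely. The Orthogonal Vectors conjecture concerns two families of $N$ subsets of $\{1,\dots,d\}$. It states that for no $\eta>0$ can one decide in time $N^{2-\eta}\mathrm{poly}(d)$ whether a set in the first family is disjoint from a set in the second.

**Proposition 4.4.** *Under this conjecture, RIP sequences cannot be counted in time $m^{2-\eta}\mathrm{poly}(\omega)$ for any $\eta>0$.*

## 5. RIP Sequences and D-Numberings

Let $\mathcal R(C)$ be the set of orderings of $\mathcal K(C)$ that have the RIP and start in $\mathrm{SK}(C)$. Thus $\mathcal R(V)$ is the set of all RIP sequences of $G$.

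**Lemma 5.1.** *Let $K\in\mathrm{SK}(C)$. An ordering of $\mathcal K(C)$ starting with $K$ has the RIP if and only if its restriction to $\mathcal K(D)$ lies in $\mathcal R(D)$ for every $D\in\mathrm{Ch}(C,K)$. In that case the first clique of $\mathcal K(D)$ has separator $S_D$, and the other cliques of $\mathcal K(D)$ have the same separators as in the restriction.*

A super clique is therefore exactly the set of cliques through which a sequence can enter its branch. The sequences of the children can be interleaved freely, so

$$|\mathcal R(C)|=\sum_{K\in\mathrm{SK}(C)}(h(C)-1)!\prod_{D\in\mathrm{Ch}(C,K)}\frac{|\mathcal R(D)|}{h(D)!}.\tag{2}$$

This extends the hook length formula for rooted trees (Knuth, 1973). The numbers $h(C)$ act as hook lengths, and they do not depend on a choice of clique tree.

## 6. MCS Orderings

MCS cannot interleave the children freely, since it compares neighbor counts across them. We show that the number of legal interleavings nevertheless does not depend on what happens inside each child.

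### 6.1. Runs and Segments

A *run* on a branch $C$ is an ordering of $C$ that MCS can produce on $G[C\cup S_C]$ when $S_C$ has already been visited. The *label* of a vertex is its number of visited neighbors at the moment it is visited.

Cut a run before each vertex whose label is at most all earlier labels in the run. We call the pieces *segments*. The *level* of a segment is the label of its first vertex. Levels are nonincreasing along a run, and every other vertex of a segment has a label greater than its level.

**Lemma 6.1.** *The following construction produces exactly the runs on $C$, each once. Choose $K\in\mathrm{SK}(C)$, an ordering of $K\setminus S_C$, and a run $\sigma_D$ on each $D\in\mathrm{Ch}(C,K)$. After $K\setminus S_C$, list the segments of all the $\sigma_D$ in nonincreasing order of level, keeping each segment contiguous and each $\sigma_D$ in its own order. Every vertex of $D$ keeps the label it has in $\sigma_D$.*

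### 6.2. An Invariant of Runs

Fix any clique tree $T$, and define the *size* of an edge to be the size of its separator. For $K\in\mathrm{SK}(C)$, delete from $T[\mathcal K(C)]$ all edges of size less than $k$. Let $t_k(C,K)$ be the number of edges of size exactly $k$ in the remaining component of $K$.

Write $s=|S_C|$. The path between two members of $\mathrm{SK}(C)$ stays in $\mathcal K(C)$ and has only edges of size at least $s$. Hence $t_k(C,K)$ does not depend on $K$ when $k\le s$, and we may define

$$g_k(C)=\begin{cases}t_k(C,K),&k<s,\\ t_s(C,K)+1,&k=s,\\ 0,&k>s.\end{cases}$$

An edge leaving $\mathcal K(C)$ has its separator inside $S_C$. Hence $t_k(C,K)=t_k(V,K)$ when $k>s$.

**Lemma 6.2.** *For all $k\ge 0$ and $K\in\mathrm{SK}(C)$,*

$$\sum_{D\in\mathrm{Ch}(C,K)}g_k(D)=t_k(C,K).$$

*Every run on $C$ has exactly $g_k(C)$ segments of level $k$.*

## 7. Perfect Elimination Orderings

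A perfect ordering may leave a clique before finishing it, so it need not start with a maximal clique. We instead distribute each ordering fractionally among several cliques.

Let $C$ be any connected vertex set for which $N(C)$ is a clique. Whenever we order $C$, we regard $N(C)$ as preceding all of $C$. Let $\mathcal P(C)$ be the set of orderings of $C$ in which the earlier neighbors of each vertex form a clique.

**Lemma 7.1.** *In any $\sigma\in\mathcal P(C)$, the first vertex is adjacent to all of $N(C)$, and every other vertex has an earlier neighbor in $C$.*

Now let $C$ be a branch. A clique $Q$ with $S_C\subsetneq Q\subseteq S_C\cup C$ is *initial* in an ordering of $C$ if no vertex of $Q\setminus S_C$ has an earlier neighbor outside $Q$.

For $K\in\mathrm{SK}(C)$, define a partial order $P(C,K)$ on $C$ by placing every vertex of $S_D\setminus S_C$ below every vertex of $D$, for each child $D$. Let $u(C,K)$ be its number of linear extensions divided by $|C|!$.

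**Lemma 7.2.** *An ordering $\sigma$ of $C$ lies in $\mathcal P(C)$ and has $K$ initial if and only if it is a linear extension of $P(C,K)$ and $\sigma|_D\in\mathcal P(D)$ for every $D\in\mathrm{Ch}(C,K)$.*

Let $f(Q)$ be the number of full components of $G-Q$. If $\sigma$ orders $K\setminus S_C$ as $v_1,\dots,v_r$, put

$$\rho_K(\sigma)=\prod_{i=1}^{r-1}\frac1{f(S_C\cup\{v_1,\dots,v_i\})}.$$

Each denominator is positive, because the component containing $v_r$ is full. Thus $0<\rho_K\le1$. Let $\mu(C,K)$ be the mean of $\rho_K$ over the linear extensions of $P(C,K)$.

**Lemma 7.3.** *For every $\sigma\in\mathcal P(C)$, the values $\rho_K(\sigma)$ sum to $1$ over the cliques $K\in\mathrm{SK}(C)$ that are initial in $\sigma$.*

Fractional weights on overlapping sets are familiar from the union estimators of Karp et al. (1989). The point here is that $\rho_K$ depends only on the order inside $K$, so it can be averaged without sampling the children.

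We use the following known results for arbitrary posets on at most $n$ elements. The number of linear extensions has an FPRAS (Dyer et al., 1991). A linear extension can be sampled within total variation distance $\eta$ of uniform in time $\mathrm{poly}(n,\log(1/\eta))$ (Karzanov & Khachiyan, 1991; Bubley & Dyer, 1999).

## 8. Conclusion

Super cliques determine how many ways there are to order a chordal graph. One recursion counts RIP sequences, D-numberings and MCS orderings exactly, and perfect elimination orderings approximately. Along the chain from MCS orderings through D-numberings to perfect orderings, #P-hardness is therefore confined to the last family, unless $\mathrm{FP}=\#\mathrm P$. Our quadratic upper bound counts arithmetic operations, so the optimal bit complexity remains open. We have not run experiments.

## A. Technical Proofs for the Main Paper

Sums and products over $D$ range over $\mathrm{Ch}(C,K)$.

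### A.1. Branches and the Algorithm

*Proof of Lemma 3.2.* Since $D$ is connected and disjoint from $K$, the set $\mathcal K(D)$ is a subtree avoiding $K$. Let $L$ be its top node and $L'$ the parent of $L$. Each vertex of $S_D$ lies in $K$ and in some member of $\mathcal K(D)$, hence in every clique on the path from $K$ to $L$. In particular $S_D\subseteq L\cap L'$. The reverse inclusion holds because $L\subseteq D\cup S_D$ and $L'\cap D=\emptyset$. $\square$

*Proof of Lemma 3.3.* Fix a clique tree and a branch $C\ne V$. Lemma 3.2 gives a tree edge $L'L$ with $L\in\mathrm{SK}(C)$ and $L\cap L'=S_C$. Thus $C$ is the component of $G-(L\cap L')$ containing $L\setminus L'$. It is determined by one of the $2(m-1)$ directed tree edges, which proves the bound.

(1) The claim is trivial for $C=V$. Otherwise $L\in\mathrm{SK}(C)$, and $S_C\subsetneq L\subseteq C\cup S_C$. Every maximal clique of $G[C\cup S_C]$ therefore meets $C$. Every clique of $G$ meeting $C$ lies in $C\cup S_C$, and the claim follows.

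(2) We have $S_C\subseteq K\subseteq S_C\cup C$. So $G-K$ arises from $G-S_C$ by deleting vertices of the component $C$ only.

(3) For $K'\in\mathcal K(C)\setminus\{K\}$, the set $K'\setminus K$ is a nonempty clique in $C\setminus K$. It meets exactly one child. Conversely, a clique meeting a child meets $C$ and differs from $K$. $\square$

*Proof of Theorem 4.1.* The algorithm keeps $W[X]$ equal to the product of the $z$-values of the processed branches in $\mathrm{Comp}(X)$. When $C$ is reached, all its children have been processed and $C$ has not. By Lemma 3.3(2), for every $K\in\mathrm{SK}(C)$,

$$W[K]=W[S_C]\prod_D z(D).$$

So the assignment to $z(C)$ agrees with (1). There are $\mathcal O(m)$ branches, and each takes $\mathcal O(m)$ operations.

For the preprocessing, compute a clique tree. For each directed edge $L'L$, find the component of $G-(L\cap L')$ containing $L\setminus L'$. It avoids $L'$, so it is a branch, and all branches other than $V$ arise in this way. Each search takes $\mathcal O(m\omega)$ time in the vertex–clique incidence graph.

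Store all sets both as lists and as bit vectors. Two branches coincide exactly when they have the same neighborhood and one contains a chosen vertex of the other. Also, $C\in\mathrm{Comp}(X)$ exactly when $S_C\subseteq X$ and $X\cap C=\emptyset$. Each of these $\mathcal O(m^2)$ tests takes $\mathcal O(\omega)$ time, as does each membership test for $\mathcal K(C)$ or $\mathrm{SK}(C)$. $\square$

### A.2. Exact Counting

*Proof of Lemma 5.1.* If $L\in\mathcal K(D)$ and $L'\in\mathcal K\setminus\mathcal K(D)$, then

$$L\cap L'\subseteq S_D\subseteq K.\tag{3}$$

Suppose that the first clique $L_D$ of $\mathcal K(D)$ contains $S_D$. By (3), its separator is $S_D$, which lies in $K$. Again by (3), cliques outside $\mathcal K(D)$ contribute only vertices of $L_D$ to the separators of later members of $\mathcal K(D)$. Those separators are therefore unchanged by restriction. This proves the "if" direction and the statement about separators.

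Conversely, suppose the ordering has the RIP. Build from it a clique tree of $G[C\cup S_C]$ rooted at $K$, and apply Lemma 3.2 in this graph. The top node of $\mathcal K(D)$ contains $S_D$. It is the first clique of $\mathcal K(D)$, because parents precede their children. Every other member of $\mathcal K(D)$ has its parent in $\mathcal K(D)$, and that parent contains its separator. Hence the restriction lies in $\mathcal R(D)$. $\square$

*Proof of Lemma 6.1.* While some unvisited vertex is adjacent to all visited vertices, MCS must choose such a vertex, and it may choose any of them. A run therefore starts with an arbitrary ordering of $K\setminus S_C$, for a unique $K\in\mathrm{SK}(C)$.

From then on, $S_D$ is visited for every child $D$. The neighbor counts in $D$ change only when a vertex of $D$ is visited. So the restriction to $D$ is a run $\sigma_D$ with the same labels, and its next label is the largest current count among the unvisited vertices of $D$. An interleaving of such runs is legal exactly when each step advances a run whose next label is largest.

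When a segment of level $k$ is begun, the next labels of all other runs are at most $k$. The remaining labels of that segment exceed $k$, so it is completed without interruption. Between segments, the rule allows any next segment of largest level. Levels are nonincreasing within each run, so the legal interleavings are exactly those stated. $\square$

*Proof of Lemma 6.2.* Root $T[\mathcal K(C)]$ at $K$. Assign each edge to the child $D$ for which $\mathcal K(D)$ contains its lower endpoint. By Lemma 3.2, the edges assigned to $D$ are those of $T[\mathcal K(D)]$ and the edge above its top node $L_D\in\mathrm{SK}(D)$. This last edge has size $|S_D|$, and the edges between it and $K$ are at least as large.

Now delete all edges of size less than $k$. If $k>|S_D|$, no edge assigned to $D$ lies in the component of $K$. If $k\le|S_D|$, then $L_D$ lies in that component. In this case $D$ contributes $t_k(D,L_D)$ edges of size $k$, and one more when $k=|S_D|$. In both cases it contributes $g_k(D)$, which proves the identity.

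For the second claim, use induction on $|C|$ and decompose a run by Lemma 6.1. Its labels begin $s,s+1,\dots,|K|-1$, where $s=|S_C|$. This part contains exactly one segment start, of level $s$. A later vertex has a label at most all earlier labels exactly when it starts a segment of level at most $s$ in some $\sigma_D$. The run thus has no segments of level above $s$. For $k\le s$, it has $\sum_Dg_k(D)=t_k(C,K)$ segments of level $k$, plus one when $k=s$. $\square$

*Proof of Theorem 4.2.*

**RIP sequences.** Dividing (2) by $h(C)!$ shows that $z(C)=|\mathcal R(C)|/h(C)!$ satisfies (1) with $c=1/h(C)$.

**D-numberings.** We first check that a D-numbering determines its RIP sequence. Build a clique tree from the sequence, and let $v\in R_p$. All cliques containing $v$ lie at or below $K_p$. An earlier neighbor of $v$ lies in one of these cliques and in some $K_q$ with $q\le p$, hence in $K_p$. So $v$ and its earlier neighbors form a maximal clique exactly when $v$ is last in $R_p$, and that clique is $K_p$. This recovers the sequence.

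The number of D-numberings is therefore the sum of $\prod_p|R_p|!$ over all RIP sequences. Give each member of $\mathcal R(C)$ the weight $\prod_p|R_p\setminus S_C|!$. By Lemma 5.1, a sequence starting with $K$ has weight $|K\setminus S_C|!$ times the product of the weights of its restrictions. The total weights thus satisfy (2) with this extra factor. Dividing by $h(C)!$ gives the second row.

**MCS orderings.** Let $a(C)$ be the number of runs on $C$. By Lemmas 6.1 and 6.2, the interleavings are counted by one multinomial coefficient per level:

$$a(C)=\sum_{K\in\mathrm{SK}(C)}|K\setminus S_C|!\;\prod_k\frac{t_k(C,K)!}{\prod_Dg_k(D)!}\;\prod_Da(D).$$

Put $z(C)=a(C)/\prod_kg_k(C)!$. Then (1) holds with

$$c(C,K)=|K\setminus S_C|!\,\prod_k \frac{t_k(C,K)!}{g_k(C)!}.$$

The factor indexed by $k$ equals $1$ for $k<s$, equals $1/g_s(C)$ for $k=s$, and equals $t_k(V,K)!$ for $k>s$. Since $G$ is connected, no tree edge has size $0$. Hence $g_0(V)=1$ and $z(V)=a(V)$.

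**Cost.** The factorials take $\mathcal O(n)$ operations. At most $m-1$ edge sizes occur, and one traversal of $T$ per size gives all $t_k(V,K)$. Suffix products over these sizes give all the products in Table 1. One traversal per branch gives $g_s(C)$. So the weights take $\mathcal O(m^2+n)$ operations, and Theorem 4.1 applies. Each $z(C)$ is a ratio of integers with $\mathcal O(n\log n)$ bits, and each $W[X]$ is a product of at most $n$ such ratios. All intermediate numbers therefore have polynomial length.

**Sampling.** On a branch $C$, choose $K$ with probability $c(C,K)\prod_Dz(D)/z(C)$, and recurse independently on the children. For the first two families, interleave the resulting clique sequences uniformly after $K$. For D-numberings, also order each residual uniformly at the end. For MCS, order $K\setminus S_C$ uniformly and interleave the segments of each level uniformly. Each choice is made in proportion to its number of completions, so the output is uniform. By Lemma 3.3(3) there are $m$ calls, and each takes expected polynomial time with fair random bits. $\square$

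*Proof of Proposition 4.4.* Remove duplicates within each family. Encode a set $A$ of the first family and a set $B$ of the second as

$$A'=A\cup\{d+i:i\notin A\},$$
$$B'=\{i:i\notin B\}\cup\{d+1,\dots,2d\}\cup\{2d+i:i\in B\},$$

where $i$ ranges over $\{1,\dots,d\}$. These sets have sizes $d$ and $2d$. So the only possible containments between distinct encoded sets are $A'\subset B'$, and this holds exactly when $A\cap B=\emptyset$.

Take a clique $Q=\{1,\dots,3d\}$. For each encoded set, add a vertex adjacent to exactly that set. The result is a UCCG with $m\le2N+1$ and $\omega=3d$.

All $2(m-1)!$ clique orderings with $Q$ first or second have the RIP. If $Q$ comes later, the RIP at $Q$ requires one of the preceding encoded sets to contain the others. Conversely, a containment gives an RIP sequence with $Q$ third. Hence the count exceeds $2(m-1)!$ exactly when a disjoint pair exists. This threshold can be computed in time $m\,\mathrm{polylog}(m)$. $\square$

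### A.3. Approximate Counting

*Proof of Lemma 7.1.* Consider an induced path in $G[C\cup N(C)]$ with its interior in $C$. Its latest vertex cannot be interior, since it would have two nonadjacent earlier neighbors.

Let $v$ be the first vertex of $\sigma$. If some $x\in N(C)$ were not adjacent to $v$, a shortest $x$–$v$ path with interior in $C$ would have its latest vertex in the interior. For $w\in C\setminus\{v\}$, the latest vertex of a shortest $v$–$w$ path in $G[C]$ must be $w$. Its neighbor on that path is earlier. $\square$

*Proof of Lemma 7.2.* Under either condition, every edge between $K$ and a child $D$ has its earlier end in $K$. Vertices of $K\setminus S_C$ then have earlier neighbors only in $K$. Vertices of $D$ have the same earlier neighbors in $\sigma$ as in $\sigma|_D$ preceded by $S_D$. So, under either condition, $K$ is initial, and $\sigma\in\mathcal P(C)$ is equivalent to $\sigma|_D\in\mathcal P(D)$ for all $D$.

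It remains to show that the first condition makes $\sigma$ a linear extension. By Lemma 7.1, the first vertex of $D$ is adjacent to all of $S_D$. It therefore comes after all of $S_D$. $\square$

*Proof of Lemma 7.3.* Removing the last vertex of an initial clique leaves an initial clique or $S_C$. By Lemma 7.1, exactly one initial clique has size $|S_C|+1$. The initial cliques thus form a rooted tree. We claim that each node $Q$ has exactly $f(Q)$ successors.

Let $F$ be a full component of $G-Q$. It avoids $S_C$ and has a neighbor in $Q\cap C$, so $F\subseteq C$. Since $Q$ is initial, every edge between $Q$ and $F$ has its earlier end in $Q$. Hence $\sigma|_F\in\mathcal P(F)$.

By Lemma 7.1, the earlier neighbors of the first vertex $v$ of $F$ are exactly $Q$. So $Q\cup\{v\}$ is a successor. Every other $w\in F$ has an earlier neighbor in $F$, so $Q\cup\{w\}$ is not initial. Finally, any vertex adjacent to all of $Q$ lies in a full component. This proves the claim.

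A nonmaximal clique has $f(Q)\ge1$, so the leaves are exactly the initial members of $\mathrm{SK}(C)$. Walk down from the root, choosing successors uniformly. The walk ends at the leaf $K$ with probability $\rho_K(\sigma)$, and these probabilities sum to $1$. $\square$

*Proof of Theorem 4.3.*

**The recursion.** Put $z(C)=|\mathcal P(C)|/|C|!$ and fix $K\in\mathrm{SK}(C)$. Given a linear extension $\tau$ of $P(C,K)$ and orderings $\sigma_D\in\mathcal P(D)$, refill the positions of each $D$ in $\tau$ according to $\sigma_D$. All vertices of $D$ have the same relations in $P(C,K)$. So by Lemma 7.2, this produces exactly the $\sigma\in\mathcal P(C)$ in which $K$ is initial, each $\prod_D|D|!$ times. It also preserves $\rho_K$. Consequently,

$$u(C,K)\prod_Dz(D)=\frac{|\{\sigma\in\mathcal P(C):K\text{ initial}\}|}{|C|!}\le z(C),\tag{4}$$

$$u(C,K)\,\mu(C,K)\prod_Dz(D)=\frac1{|C|!}\sum_{\sigma\in\mathcal P(C):\,K\text{ initial}}\rho_K(\sigma).\tag{5}$$

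Summing (5) over $K$ and applying Lemma 7.3 gives (1) with $c=u\mu$.

**Estimation.** Let $\delta=\varepsilon/(6m)$. For each of the fewer than $2m^2$ pairs $(C,K)$, compute positive estimates satisfying

$$|\hat u-u|\le\delta u,\qquad|\hat\mu-\mu|\le\delta/m.$$

The first comes from the FPRAS for linear extensions. For the second, average $\rho_K$ over $\mathcal O(m^2\delta^{-2}\log(2m/\gamma))$ independent linear extensions, each sampled within distance $\delta/(2m)$ of uniform. By Hoeffding's inequality and a union bound, we can ensure that all estimates are valid with probability at least $1-\gamma$.

Run Algorithm 1 with $\hat c=\hat u\hat\mu$, and call its output $\hat z$. We have

$$|\hat c-c|\le|\hat u-u|\,\mu+\hat u\,|\hat\mu-\mu|\le\delta c+2\delta u/m.$$

Multiply by $\prod_Dz(D)$ and sum over the at most $m$ choices of $K$. By (1) and (4),

$$\Bigl|\sum_K\hat c(C,K)\prod_Dz(D)-z(C)\Bigr|\le3\delta\,z(C).$$

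All terms are positive, and $\sum_Dh(D)=h(C)-1$ for every $K$. Induction therefore gives

$$(1-3\delta)^{h(C)}\le\hat z(C)/z(C)\le(1+3\delta)^{h(C)}.$$

Since $3\delta h(C)\le\varepsilon/2$, every $\hat z(C)$ is within a factor $1\pm\varepsilon$ of $z(C)$. We return $n!\,\hat z(V)$.

**Sampling.** First suppose that exact values and uniform linear extensions are available. A *trial* on $C$ chooses $K$ with probability proportional to $u(C,K)\prod_Dz(D)$, draws a linear extension $\tau$ of $P(C,K)$, and accepts with probability $\rho_K(\tau)$. Repeat until a trial accepts. Only then sample the $\sigma_D$ recursively and refill $\tau$.

The accepted pair $(K,\tau)$ has probability proportional to $\rho_K(\tau)\prod_Dz(D)$. By induction the $\sigma_D$ are uniform. So a pair $(K,\sigma)$ with $K$ initial in $\sigma$ arises with probability proportional to

$$\rho_K(\sigma)\prod_D\frac{z(D)\,|D|!}{|\mathcal P(D)|}=\rho_K(\sigma).$$

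By Lemma 7.3, the output $\sigma$ is uniform. By (1) and (4), each trial accepts with probability at least $1/m$. There are $m$ calls, so the expected total number of trials is at most $m^2$.

The actual sampler uses estimates and almost uniform linear extensions. If it needs more than $M=\lceil2m^2/\varepsilon\rceil$ trials, it returns a fixed perfect ordering. By Markov's inequality, the ideal sampler needs this many with probability at most $\varepsilon/2$.

Choose the accuracies so that the estimates fail with probability at most $\varepsilon/4$, and so that otherwise each trial is within total variation distance $\varepsilon/(4M)$ of an ideal trial. This takes time $\mathrm{poly}(n,1/\varepsilon)$. Coupling the two samplers trial by trial bounds their total variation distance by $\varepsilon$. $\square$

## B. Working Example

The running example of Liu et al. (2025) has the seven maximal cliques $abc$, $bcd$, $be$, $ef$, $bgj$, $bgi$ and $bhj$. With the RIP weights, each one-vertex branch has $z=1$. The other branches apart from $V$ are as follows.

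| $C$ | $S_C$ | $\mathrm{SK}(C)$ | $h(C)$ | $z(C)$ |
|---|---|---|---|---|
| $ef$ | $b$ | $be$ | 2 | $1/2$ |
| $hj$ | $bg$ | $bgj$ | 2 | $1/2$ |
| $gi$ | $bj$ | $bgj$ | 2 | $1/2$ |
| $acd$ | $b$ | $abc,\ bcd$ | 2 | $1$ |
| $ghij$ | $b$ | $bgj,\ bgi,\ bhj$ | 3 | $2/3$ |
| $V\setminus\{e,f\}$ | $e$ | $be$ | 6 | $1/9$ |

For instance, the root $abc$ has children $d$, $ef$ and $ghij$. It therefore starts $6!\cdot1\cdot\frac12\cdot\frac23=240$ RIP sequences. Repeating the computation for each root and each set of weights gives the following counts.

| First clique | $abc$ | $bcd$ | $be$ | $ef$ | $bgj$ | $bgi$ | $bhj$ | Total |
|---|---|---|---|---|---|---|---|---|
| RIP sequences | 240 | 240 | 480 | 80 | 360 | 180 | 180 | 1760 |
| D-numberings | 2880 | 2880 | 3840 | 640 | 4320 | 2160 | 2160 | 18880 |
| MCS orderings | 144 | 144 | 384 | 128 | 144 | 72 | 72 | 1088 |
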